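# Detection rates of multivariate control charts under factor copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $d$ independent Gaussian characteristics, Hotelling's rule detects from one observation a mean shift of norm of order $d^{1/4}$. We determine when this rate survives strong non-Gaussian dependence. The characteristics are assumed independent given a continuous $k$-dimensional factor, under compactness, analyticity and identifiability conditions. Shifts satisfy a tightness condition and are measured in a truncated Euclidean norm. There are two cases. If the factor can imitate the addition of independent noise, shifts of order $d^{1/2}$ can escape every chart with a small false alarm rate. Otherwise a nearest neighbor chart, which knows only $k$, attains the rate $d^{1/4}$ with a learning sample of order $d^{k/2}$. For Clayton and Gumbel copulas, and for normal and Student factor copulas, the second case holds whenever the margins avoid one explicit family. For the exchangeable versions of these models, under integrability conditions, $d^{1/4}$ is then optimal, while the density level set chart needs $d^{1/2}$ even with the true density.

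*Keywords:* Statistical Process Control; Factor copulas; Level sets; Minimax detection; Lévy processes

## 1. Introduction

A chart for the mean of a process has to keep its false alarm rate and react to shifts that are as small as possible. For Gaussian data the standard answer is the $T^2$ rule of Hotelling (1947). For other data, Verdier (2013) proposed to fit a copula model and to raise an alarm outside a level set of the fitted density. One of his motives was to escape the curse of dimension. He proved that the control limit is consistent, and studied the power by simulation in dimension two, as did Easton et al. (2022). This leaves open which shifts can be detected under a copula model, and by which chart.

The answer is known in Gaussian models. With $d$ independent components, the smallest detectable norm is of order $d^{1/4}$ (Baraud, 2002; Ingster and Suslina, 2003). With a fixed positive equicorrelation it becomes $d^{1/2}$, because a common shift is confused with the common factor (see Kotekal and Gao, 2021, who also treat sparse shifts). Under weak assumptions on dependent noise, the worst-case testing rate is no better than the estimation rate (Marteau and Sapatinas, 2016). Factor-adjusted tests project out a factor that acts linearly (see for example Wang et al., 2026). The usual copulas have a strong factor that acts nonlinearly, and to our knowledge their detection rates have not been determined.

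We obtain a dichotomy for regular analytic factor models (Assumption 1 below) and tight families of shifts. The rate of the independent Gaussian case is attainable in all directions, unless a change of the factor is exactly equivalent to adding independent noise to the components. The chart that attains it is told neither the copula nor the margins. For Clayton and Gumbel copulas, and for normal and Student factor copulas, the obstruction arises only when a margin makes the model linear, up to a periodic term. In the exchangeable case, under integrability conditions, the level set chart misses the Gaussian rate by a factor $d^{1/4}$.

For instance, take a Clayton copula with standard normal margins. The level set chart needs shifts of order $d^{1/2}$ even with an infinite learning sample. The new chart detects bounded shifts of the optimal order $d^{1/4}$ from about $3\sqrt d$ learning observations.

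Several ingredients are borrowed. Nearest neighbor charts appear in He and Wang (2007) and Verdier and Ferreira (2011). Our distance is a kernel discrepancy (Gretton et al., 2012), and the calibration is conformal (Vovk et al., 2005). Zhang et al. (2017) match rows of an array in order to match latent variables. Normalizing a discrepancy and passing to a differential limit is familiar for mixtures (Chen, 1995). Failures of density thresholds in high dimension were observed by Nalisnick et al. (2019). The main new step shows that a failure of the Gaussian rate produces independent noise, in the local case a Lévy process, which the factor imitates.

Section 2 defines the chart and Section 3 the models. The results are stated in Section 4 and applied to examples in Section 5. The proofs are in the appendices.

## 2. A control chart based on nearest neighbors

Let $X=(X^{(1)},\dots,X^{(d)})$ have the in-control distribution. We observe $X_{test}=X+\theta$, where $\theta\in\mathbb R^d$ is deterministic, and an independent learning sample of $3n$ i.i.d. in-control vectors. All probabilities include the randomness of this sample. The size of the shift is given by

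$$|\theta|_*^2=\sum_{j=1}^d\min(\theta_j^2,1).$$

This is the squared Euclidean norm when no coordinate exceeds one in absolute value. The truncation lets us work without moment assumptions.

A set $\Theta$ of shifts, of any lengths $d$, is *tight* if the measures $d^{-1}\sum_j\delta_{\theta_j}$, $\theta\in\Theta$, form a tight family. For each $B$, the set of all shifts with $\sum_j\theta_j^2\le Bd$ is tight.

Split the learning sample into $Z_1,\dots,Z_n$, $Y_1,\dots,Y_n$ and $X_1,\dots,X_n$. Let $\omega$ be the standard Cauchy law and $\kappa(s,t)=\omega([\max(s,t),\infty))$. For $x,y\in\mathbb R^d$, put

$$\Delta(x,y)^2=\frac1{d^2}\sum_{i,j=1}^d\{\kappa(x_i,x_j)-2\kappa(x_i,y_j)+\kappa(y_i,y_j)\}\prod_{l=1}^n\{1+2^{-l}\kappa(Z_l^{(i)},Z_l^{(j)})\}.$$

Thus $\Delta$ compares the empirical distributions of the coordinates of $x$ and $y$, each coordinate being labelled by its values in the $Z_l$. For $N\le n$, let $R(x)=\min_{i\le N}\Delta(x,Y_i)$. An alarm is raised when

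$$1+\#\{i\le n:R(X_i)\ge R(X_{test})\}\le\alpha(n+1).\tag{1}$$

By exchangeability, the false alarm probability is at most $\alpha$ for every in-control distribution, every $n$ and every $d$.

## 3. Modeling through factor copulas

### 3.1. The model

As in Krupskii and Joe (2013), the components are independent given an unobserved factor $V$. It has a continuous positive density on an open convex set $\mathcal V\subset\mathbb R^k$. Component $j$ has a *type* $a_j$ in a compact metric space $\mathcal A$, which specifies its margin and its link with $V$. Given $V=v$, a component of type $a$ has law $P_{a,v}$ and distribution function $G_a(\cdot|v)$. The distribution function of $X$ is therefore

$$H(x)=E\prod_{j=1}^dG_{a_j}(x_j|V).$$

Types with the same conditional laws are identified. The sequence $a_1,a_2,\dots$ is fixed, and we suppose that $\mu_d=d^{-1}\sum_{j\le d}\delta_{a_j}$ converges weakly to a law $\mu$. The model is *exchangeable* if there is only one type.

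### 3.2. Three families

In the following examples, the margin $F$ ranges over a weakly compact set of continuous distribution functions. Each family has a natural scale $L:\mathbb R\to[-\infty,\infty]$.

- **Archimedean copulas** whose generator $\psi$ is the Laplace transform of $V$, with $\mathcal V=(0,\infty)$ (Marshall and Olkin, 1988). Here $L=-\log\psi^{-1}(F)$ and $G(x|v)=\exp(-ve^{-L(x)})$. Gamma factors give the Clayton family and positive stable factors give the Gumbel family.
- **Normal factor copulas.** Here $L=\Phi^{-1}(F)$, $V$ is standard normal, and $G(x|v)=\Phi\{(L(x)-\lambda\cdot v)/\sigma\}$ with $\sigma^2=1-|\lambda|^2$.
- **Student factor copulas** with $\nu$ degrees of freedom. Here $L=t_\nu^{-1}(F)$ and $G(x|v,s)=\Phi\{(L(x)-\lambda\cdot v)/(\sigma s)\}$. The factor is the pair $(v,s)$, where $\nu/s^2$ is $\chi^2_\nu$ and $v/s$ is an independent standard normal vector.

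In the last two families the type is $(F,\lambda)$. The loading $\lambda$ ranges over a compact subset of $\{0<|\lambda|<1\}$, and no proper linear subspace contains it $\mu$-almost surely.

A margin is *exceptional* if $L$ is finite and $L(x+y)-L(x)$ is constant in $x$ for some $y\ne0$. Equivalently, $L$ is the sum of a linear and a periodic function.

### 3.3. Additive models

The model is *additive* if there are a Markov kernel $(\pi_a)$ from $\mathcal A$ to $\mathbb R$ and a set $S$ with $P(V\in S)>0$ such that every $v\in S$ admits $\tau(v)\in\mathcal V\setminus\{v\}$ with

$$P_{a,v}*\pi_a=P_{a,\tau(v)}\quad\text{for $\mu$-almost every }a.\tag{2}$$

The noise law $\pi_a$ is not allowed to depend on $v$.

## 4. Properties

A bounded function $D$ on $\mathbb R$ is called *persistent* if no probability measure $\pi$ satisfies $D*\pi=0$ almost everywhere. A function that is not almost everywhere zero and changes sign at most once is persistent (Appendix C).

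**Assumption 1.**

1. For each $v$, the map $a\mapsto P_{a,v}$ is weakly continuous.
2. The functions $v\mapsto G_a(x|v)$ extend holomorphically to a common complex neighborhood of $\mathcal V$. On its compact subsets they are bounded uniformly in $(a,x)$.
3. For $v\ne w$, the function $G_a(\cdot|v)-G_a(\cdot|w)$ is persistent for all $a$ in some set of positive $\mu$-measure. The same holds for $e\cdot\nabla_vG_a(\cdot|v)$, for every $v$ and every $e\ne0$.

No smoothness in $x$ is required. The main result is the following.

**Theorem 1.** *Suppose that Assumption 1 holds and that the model is not additive. Let $\alpha,\beta\in(0,1)$, let $\Theta$ be tight, and take $N=\min(n,\lceil d^{k/2}\rceil)$. There is a constant $K$ such that, for all $n$ and $d$, chart (1) detects with probability at least $1-\beta$ each $\theta\in\Theta\cap\mathbb R^d$ satisfying*

$$|\theta|_*^2\ge K\big(\sqrt d+d\,n^{-1/k}\big).$$

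For $n\ge d^{k/2}$, shifts of size $\sqrt{2K}\,d^{1/4}$ are therefore detected. The next theorem shows that neither this rate nor the non-additivity condition can be improved. It covers all charts, including those built from the true distribution.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(i) Assume that, for some $y\ne0$, the divergences $\chi^2(P_{a_j,v}*\delta_y\,\|\,P_{a_j,v})$ are bounded in $j$ for each $v$. If $\alpha+\beta<1$, there is $c>0$ such that, for large $d$, any chart with false alarm probability at most $\alpha$ misses with probability greater than $\beta$ some $\theta\in\{0,y\}^d$ with $|\theta|_*^2\ge c\sqrt d$.*

*(ii) If the model is additive, there is $c>0$ with the following property for $\mu^{\otimes\mathbb N}$-almost every sequence of types. For any sequence of charts with false alarm probability at most $c$, there is a tight sequence of shifts which, for large $d$, satisfy $|\theta|_*^2\ge cd$ and are missed with probability at least $c$.*

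For the usual copulas, additivity can be excluded by looking at the margins.

**Theorem 3.** *The families of Section 3.2 satisfy Assumption 1. If $\mu$-almost every margin is non-exceptional, the model is not additive. An exchangeable model in these families is additive if and only if its margin is exceptional.*

We now consider the level set chart in its ideal form. It uses the true density $h$ and raises an alarm when $h(X_{test})<c_\alpha$, where $P(h(X)<c_\alpha)\le\alpha$.

**Theorem 4.** *Consider an exchangeable model from Section 3.2. Suppose that $F$ is not exceptional and has a density that is positive on $\{0<F<1\}$. Let $f(\cdot|v)$ be the density of the conditional law $P_v$. Suppose that, for some $y\neq0$, $\log f(\cdot|w)$ is integrable under $P_v$ and under $P_v*\delta_y$ for all $v,w$.*

*Then for every $\epsilon>0$ there is $p>0$ such that, for large $d$, the level set chart detects a shift of $\lceil pd\rceil$ coordinates by $y$ with probability at most $\alpha+\epsilon$.*

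The Frank copula with positive parameter has an integer-valued factor, so Theorem 1 does not cover it. For this case we prove a local statement, which allows exceptional margins.

**Proposition 5.** *In the Archimedean model of Section 3.2, let $V$ instead have support $\{1,2,\dots\}$. Given $\alpha,\beta\in(0,1)$, there are constants $N$, $K$ and $c>0$ such that, for $n\ge K$, chart (1) detects with probability at least $1-\beta$ each shift with $K\sqrt d\le|\theta|_*^2\le cd$.*

## 5. Comparison of the charts

### 5.1. Normal and Student distributions

A normal factor copula with normal margins is additive, since a shift along the loadings only moves the factor. Theorem 2(ii) then gives the order $d^{1/2}$ known for equicorrelated Gaussian data. A multivariate Student distribution is additive for a second reason: independent Gaussian noise with variances $t\sigma_j^2$ only changes $s^2$ into $s^2+t$.

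Both obstructions disappear when the same copulas are given non-exceptional margins. By Theorems 1 and 3, all directions are then detectable at the rate $d^{1/4}$, including those of the loadings.

### 5.2. A non-normal case

Take a Clayton copula with parameter $\vartheta>0$. Let the common margin, of density $f$, be standard normal or the Fisher law $F(10,15)$ used by Verdier (2013). Neither is exceptional, since an exceptional margin $(1+e^{-L})^{-1/\vartheta}$ has two tails of exactly exponential order.

With $\Lambda=F^{-\vartheta}-1$, we have $f(\cdot|v)=v\vartheta F^{-\vartheta-1}e^{-v\Lambda}f$. The function $F^{-2\vartheta-2}e^{-v\Lambda}$ is bounded. Hence, for $y>0$,

$$f(x|v)\le C_vf(x),\qquad \frac{f(x|v)^2}{f(x+y|v)}\le C_v\frac{f(x)^2}{f(x+y)}.$$

The last bound is integrable for both margins. Also, $\log f$ and $\log f(\cdot+y)$ are integrable under $F$, and $\Lambda$ is exponentially distributed under $P_v$. The conditions of Theorems 2(i) and 4 follow. Table 1 gives the outcome.

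**Table 1.** Order of the norm needed to detect all shifts in $[-1,1]^d$, for fixed $\alpha+\beta<1$.

| Chart | Information used | Order |
|---|---|---|
| Best possible | true distribution | $d^{1/4}$ |
| Density level set | true distribution | at least $d^{1/2}$ |
| Chart (1) | $3\lceil\sqrt d\rceil$ observations | $d^{1/4}$ |

The reason for the gap is that $d^{-1}\log h(X)$ converges to a non-constant function of $V$. The level set chart spends its false alarms on unusual values of the factor. Chart (1) compares the new observation with one that has nearly the same factor.

## 6. Conclusion

Under Assumption 1, the only obstruction to the Gaussian detection rate for tight shifts is the convolution identity (2). When it fails, the rate is reached without choosing a copula family or estimating a density.

The results describe rates in high dimension, and no numerical performance is claimed. The constant $K$ comes from a compactness argument and depends on the model. We have not shown that the term $dn^{-1/k}$ is necessary. Explicit constants and adaptation to $k$ remain open.

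## Appendix A. Proofs of Theorem 1 and Proposition 5

We write $Pg=\int g\,dP$. Constants $c,C$ do not depend on $n,d,\theta$. Compact subsets of $\mathcal V$ denoted by $I$ or $I_0$ are convex with non-empty interior.

### A.1. Notation and a first lemma

Let $\mathbb H=L^2(\omega)$ and $\iota(s)=\mathbf 1\{s\le\cdot\}$, so that $\langle\iota(s),\iota(t)\rangle=\kappa(s,t)$. Then $\Delta(x,y)=\|\hat M(x)-\hat M(y)\|$, where

$$\hat M(x)=\frac1d\sum_j\iota(x_j)\otimes\bigotimes_{l=1}^n\big(1,2^{-l/2}\iota(Z_l^{(j)})\big)\in\mathbb H\otimes(\mathbb R\oplus\mathbb H)^{\otimes n}.$$

Let $V,W_i,U_l$ be the factors of $X,Y_i,Z_l$. For a finite tuple $t$ of points of $\mathcal V$, put

$$m_\theta(v;t)=\frac1d\sum_jG_{a_j}(\cdot-\theta_j|v)\otimes\bigotimes_l\big(1,G_{a_j}(\cdot|t_l)\big).$$

Define $M_\theta(v)$ in the same way, with $t=(U_1,\dots,U_n)$ and with the weights $2^{-l/2}$ inserted.

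Given all the factors, $\hat M(X+\theta)$ and $\hat M(Y_i)$ have means $M_\theta(V)$ and $M_0(W_i)$. Let $\xi_0$ and $\xi_i$ be their distances to these means. Each vector is an average of $d$ conditionally independent terms of norm at most 2. Hence $E(\xi_i\mid\text{factors})\le2/\sqrt d$, and the bounded differences inequality gives

$$P(\xi_i\ge s\mid\text{factors})\le2e^{-ds^2/32}.\tag{A.1}$$

Expanding the tensor product gives orthogonal components indexed by subsets of the entries of $t$. The distance between two vectors $m(\cdot\,;t)$ is thus unchanged by permuting $t$, and does not increase when entries are deleted. If $t$ is extracted from $(U_1,\dots,U_s)$, then

$$\|m_\theta(v;t)-m_{\theta'}(w;t)\|\le2^{s^2}\|M_\theta(v)-M_{\theta'}(w)\|.\tag{A.2}$$

Let $g_z(x)=\Phi(z-x)$ and $\phi=\Phi'$. Both $Pg_z$ and $Pg_z'$ are continuous linear forms, on $\mathbb H$, of the distribution function of $P$. If each of $f_0,\dots,f_p$ is some $g_z$ or $g_z'$, and $l_1,\dots,l_p$ are distinct, it follows that

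$$\Big|\frac1d\sum_j\{P_{a_j,v}f_0(\cdot+\theta_j)-P_{a_j,w}f_0(\cdot+\theta'_j)\}\prod_{i=1}^pP_{a_j,t_{l_i}}f_i\Big|\le C\|m_\theta(v;t)-m_{\theta'}(w;t)\|,\tag{A.3}$$

where $C$ depends only on $f_0,\dots,f_p$.

If $g'$ is integrable, then $P_{a,v}g=g(\infty)-\int g'(x)G_a(x|v)\,dx$ is holomorphic in $v$. By the theorems of Cauchy and Vitali, its derivatives in $v$ are jointly continuous in $(a,v)$, and bounded on compact sets by $C\|g'\|_1$.

A *monomial* is a function $q(a)=\prod_{i=1}^pP_{a,u_i}g_{z_i}$ with $p\ge0$. By the Stone–Weierstrass theorem, the monomials span a dense subspace of $C(\mathcal A)$.

Let $O_1,O_2,\dots$ list each member of a countable base of non-empty open subsets of $\mathcal V$ infinitely often. A tuple is *$s$-rich* if it has entries, in distinct positions, lying in $O_1,\dots,O_s$ respectively. A long i.i.d. sample of factors is $s$-rich with probability close to one. If $t_\ell$ is $s_\ell$-rich and $s_\ell\to\infty$, each monomial $q$ is the uniform limit of monomials $q_\ell$ that have the same $z_i$ and use distinct entries of $t_\ell$.

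**Lemma 6.** *For $I$ compact and $\Theta$ tight, there are $s$ and $c>0$ such that, for $d\ge s$, $\theta\in\Theta\cup\{0\}$ and every $s$-rich $t$,*

$$\|m_\theta(v;t)-m_\theta(w;t)\|\ge c|v-w|,\qquad v,w\in I.$$

**Proof.** Otherwise, take counterexamples with $s=\ell$ and $c=1/\ell$. Along a subsequence, $v_\ell\to v$, $w_\ell\to w$ and $(v_\ell-w_\ell)/|v_\ell-w_\ell|\to e$. By tightness, we may also suppose that

$$\frac1d\sum_j\delta_{(a_j,\theta_j)}\to\mu(da)\pi_a(dy)\quad\text{weakly on }\mathcal A\times\mathbb R.\tag{A.4}$$

Let $D_a=G_a(\cdot|v)-G_a(\cdot|w)$ if $v\ne w$, and $D_a=e\cdot\nabla G_a(\cdot|v)$ otherwise. Divide (A.3) by $|v_\ell-w_\ell|$ and pass to the limit. For all $z$ and all monomials $q$, we obtain

$$\int q(a)(D_a*\pi_a*\phi)(z)\,\mu(da)=0.$$

Hence $D_a*\pi_a*\phi=0$ for $\mu$-almost every $a$, contrary to Assumption 1(3). □

### A.2. The separation lemma

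Write $\eta=|\theta|_*^2/d$.

**Lemma 7.** *Suppose that the model is not additive. For $I$ compact, $\Theta$ tight and $\epsilon>0$, there are $s$ and $c>0$ such that, for $n,d\ge s$ and $\theta\in\Theta$,*

$$P\Big(V\in I,\ \inf_{w\in I}\|M_\theta(V)-M_0(w)\|<c\eta\Big)\le\epsilon.$$

**Proof.** Otherwise, take counterexamples with $s=\ell^2$ and $c=2^{-\ell^4}/\ell$. The quantities $n,d,\theta$ and $\eta>0$ now depend on $\ell$. We show that the model is additive.

*Step 1: choice of a pivot.* Say that $(v;t)$ is *close* if $v\in I$ and some $w\in I$, called a witness, satisfies

$$\|m_\theta(v;t)-m_0(w;t)\|\le\eta/\ell.$$

Let $p(v)$ be the probability that $(v;U_1,\dots,U_\ell)$ is close. Cut $U_1,\dots,U_{\ell^2}$ into $\ell$ independent blocks. By (A.2), $Ep(V)^\ell>\epsilon$. So, on a set of values $v$ of probability at least $\epsilon/2$, we have $p(v)\ge(\epsilon/2)^{1/\ell}=1-o(1)$.

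Draw $V$, $V'$ and the $\ell-1$ entries of $t$ independently from the law of the factor, and let $s_\ell\to\infty$ slowly. With probability at least $\epsilon^2/4-o(1)$, the tuple $t$ is $s_\ell$-rich and both $(V;V',t)$ and $(V';V,t)$ are close. By Fubini's theorem, for large $\ell$ we can fix $u_\ell\in I$ and an $s_\ell$-rich $t_\ell$ such that

$$S_\ell=\{v:\ (v;u_\ell,t_\ell)\text{ and }(u_\ell;v,t_\ell)\text{ are close}\}$$

has probability at least $\epsilon^2/8$. Then $S=\limsup S_\ell$ has positive probability.

Fix a witness $w_\ell^*$ of $(u_\ell;v,t_\ell)$ for one $v\in S_\ell$. Deleting the entry $v$ and applying Lemma 6 with a zero shift shows that the witnesses for all other $v\in S_\ell$ are within $o(\eta)$ of $w_\ell^*$. Put

$$\rho_\ell=\eta+|w_\ell^*-u_\ell|,\qquad b_\ell^*=\frac{w_\ell^*-u_\ell}{\rho_\ell},\qquad\nu_\ell=\frac1{d\rho_\ell}\sum_j(\theta_j^2\wedge1)\,\delta_{(a_j,\theta_j)}.$$

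We may suppose that, before $S$ was formed, a subsequence was extracted along which (A.4) holds, $w_\ell^*$ converges, $u_\ell\to u$, $b_\ell^*\to b^*$, and $\nu_\ell\to\nu$ weakly on $\mathcal A\times[-\infty,\infty]$. These limits do not depend on $v$. The mass of $\nu$ is $1-|b^*|$.

*Step 2: the first-order limit.* Fix $v\in S$. Work along a further subsequence for which $v\in S_\ell$ and a witness $w_\ell$ of $(v;u_\ell,t_\ell)$ converges to some $\tau(v)$. By (A.3), (A.4) and the density of the monomials, (2) holds. If $\tau(v)\ne v$ for every $v\in S$, we are done.

Otherwise $P_{a,v}*\pi_a=P_{a,v}$ for some $v$ and almost every $a$. The characteristic function of $\pi_a$ then equals 1 near the origin, so $\pi_a=\delta_0$. Assumption 1(3) now gives $w_\ell\to v$ for every $v\in S$. The same argument gives $w_\ell^*\to u$.

*Step 3: cancellation of the linear term.* Let $\chi(y)=\max(-1,\min(y,1))$ and

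$$e_yg(x)=\frac{g(x+y)-g(x)-\chi(y)g'(x)}{y^2\wedge1},\qquad e_0g=g''/2.$$

For $g=g_z$, this function is bounded and continuous on $\mathbb R\times[-\infty,\infty]$. Uniformly in $a$, $y$ and $v,w\in I$,

$$P_{a,v}g(\cdot+y)-P_{a,w}g=\chi(y)P_{a,v}g'+(y^2\wedge1)P_{a,v}e_yg-(w-v)\cdot\nabla P_{a,v}g+O(|w-v|^2).$$

Averaged over the components, the first term may be much larger than $\eta$. We use the pivot to remove it.

Choose $\gamma=g_{z_0}$ so that, if $b^*\ne0$, the function $a\mapsto b^*\cdot\nabla P_{a,u}\gamma$ is not $\mu$-almost everywhere zero. This is possible by Assumption 1(3). By compactness, $|P_{a,u}\gamma'|$ is bounded away from zero.

Apply (A.3) twice:

- to $(v;u_\ell,t_\ell)$, with $f_0=g$ and weight $q_\ell(a)P_{a,u_\ell}\gamma'$;
- to $(u_\ell;v,t_\ell)$, with $f_0=\gamma$ and weight $q_\ell(a)P_{a,v}g'$.

Both averages are $o(\eta)$, and this remains true when the second witness is replaced by $w_\ell^*$. Their terms in $\chi(\theta_j)$ are identical. Subtracting and dividing by $\rho_\ell$, with $b_\ell=(w_\ell-v)/\rho_\ell$, gives

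$$\begin{aligned}&\int q_\ell\{P_{a,u_\ell}\gamma'\,P_{a,v}e_yg-P_{a,v}g'\,P_{a,u_\ell}e_y\gamma\}\,d\nu_\ell\\&\quad-\int q_\ell\{P_{a,u_\ell}\gamma'\ b_\ell\cdot\nabla P_{a,v}g-P_{a,v}g'\ b_\ell^*\cdot\nabla P_{a,u_\ell}\gamma\}\,d\mu_d=o(1+|b_\ell|).\end{aligned}$$

If $|b_\ell|$ were unbounded, division by $|b_\ell|$ would give a unit vector $e$ with $e\cdot\nabla P_{a,v}g_z=0$ for all $z$ and almost every $a$. This contradicts Assumption 1(3). So we may suppose that $b_\ell\to b(v)$.

Let $\bar\mu$ be the sum of $\mu$ and the first marginal of $\nu$. Write $\mu=\zeta\bar\mu$ and $\nu=\bar\mu(da)\nu_a(dy)$, where $\zeta\le1$ and $\nu_a$ has mass at most one. Define

$$\mathcal D_ag=c_ag'+\int e_yg\,\nu_a(dy),\qquad c_a=\frac{\zeta(a)\,b^*\cdot\nabla P_{a,u}\gamma-\int P_{a,u}e_y\gamma\,\nu_a(dy)}{P_{a,u}\gamma'}.$$

The $c_a$ are bounded, and $\mathcal D_a$ does not depend on $v$. Passing to the limit and using the density of the monomials, we find that, for each $v\in S$ and $\bar\mu$-almost every $a$,

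$$P_{a,v}\mathcal D_ag_z=\zeta(a)\,b(v)\cdot\nabla P_{a,v}g_z\quad\text{for all }z.\tag{A.5}$$

*Step 4: construction of the noise.* As $z\to\pm\infty$, the right side of (A.5) tends to zero by Vitali's theorem. The left side tends to $\mp\nu_a(\{\pm\infty\})$. Hence $\nu_a$ is carried by $\mathbb R$. The operator $\mathcal D_a$ therefore generates a Lévy process with drift $c_a$, Gaussian variance $\nu_a(\{0\})$ and Lévy measure $\nu_a(dy)/(y^2\wedge1)$ on $\mathbb R\setminus\{0\}$. Write $e^{s\Psi_a}$ for its characteristic function at time $s$.

Regard $P_{a,v}\mathcal D_ag_z$ and the $k$ functions $\zeta(a)\partial_iP_{a,v}g_z$ as elements of $L^2(\bar\mu(da)\omega(dz))$. Since $\|(\mathcal D_ag_z)'\|_1$ is bounded, their Gram determinant is real analytic in $v$. It vanishes on $S$, which has positive Lebesgue measure, and hence on all of $\mathcal V$. The last $k$ functions are linearly independent for every $v$, by Assumption 1(3). So (A.5) holds on $\mathcal V$ with an analytic vector field $b$. By continuity, the null set can be taken independent of $v$.

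Let $\tau_s$ be the local flow of $b$. Integrate (A.5) along this flow, differentiate in $z$, and take Fourier transforms in $z$. For the characteristic functions $\hat P$, this gives

$$\zeta(a)\{\hat P_{a,\tau_s(v)}-\hat P_{a,v}\}=\Psi_a\int_0^s\hat P_{a,\tau_{s'}(v)}\,ds'.\tag{A.6}$$

Suppose that $b\equiv0$. Then $\Psi_a$ vanishes near the origin, so $\nu_a=0$ and $c_a=0$ for $\bar\mu$-almost every $a$. Thus $\nu=0$ and $|b^*|=1$, and $c_a=0$ contradicts the choice of $\gamma$.

There are therefore a ball and an $s>0$ such that $\tau_s(v)\ne v$ on the ball. Since $\zeta>0$ holds $\mu$-almost everywhere, solving (A.6) gives

$$\hat P_{a,\tau_s(v)}=\hat P_{a,v}\,e^{s\Psi_a/\zeta(a)}.$$

This is (2), with the law of the Lévy process at time $s/\zeta(a)$ as noise. □

### A.3. Proof of Theorem 1

Put $\epsilon=\beta/8$ and $r=d^{-1/2}+n^{-1/k}$. Then $N^{-1/k}\le r\le3N^{-1/k}$. The hypothesis reads $\eta\ge Kr$. Since $\eta\le1$, taking $K$ large forces $n$, $d$ and $N$ to be large.

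*The control limit.* Choose $I_0$ with $P(V\notin I_0)\le\epsilon\alpha/6$. For $v\in I_0$ and $s\le1$, we have $P(W_1\in I_0,|W_1-v|\le s)\ge cs^k$. When $V\in I_0$, the nearest of $W_1,\dots,W_N$ in $I_0$ is thus at distance $O_P(N^{-1/k})$ from $V$. Its index depends only on the factors, and $M_0$ is Lipschitz on $I_0$ with a deterministic constant. By (A.1), there is $K_0$ such that

$$P(R(X)>K_0r)\le\epsilon\alpha/2.$$

By Markov's inequality, with probability at least $1-\epsilon$, fewer than $n\alpha/2$ of the $R(X_i)$ exceed $K_0r$. On this event, for $n\ge2/\alpha$, any score above $K_0r$ raises an alarm.

We apply (A.1) to $\xi_0$. There is then $K_1$ such that, outside an event of probability $3\epsilon$, a missed detection implies

$$V\in I_0\quad\text{and}\quad\|M_\theta(V)-\hat M(Y_i)\|\le K_1r\ \text{ for some }i\le N.\tag{A.7}$$

*Neighbors with an extreme factor.* By Lemma 6 and (A.2), we have $\|M_\theta(v)-M_\theta(w)\|\ge c|v-w|$ on $I_0$, outside an event of probability $\epsilon$ determined by the $U_l$. Condition on the learning sample and its factors. For a given $i$, the values of $V$ satisfying (A.7) then form a set of diameter at most $Cr$, and so of probability at most $Cr^k$.

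For any $I\supset I_0$, the indices with $W_i\notin I$ therefore contribute at most $CNr^kP(V\notin I)\le3^kC\,P(V\notin I)$. Here $C$ does not depend on $I$. Fix $I$ so that this is at most $\epsilon$.

*The other neighbors.* By Lemmas 6 and 7, outside an event of probability $2\epsilon$ determined by $V$ and the $U_l$, we have, when $V\in I_0$ and $w,w'\in I$,

$$\|M_\theta(V)-M_0(w)\|\ge c\eta,\qquad\|M_0(w)-M_0(w')\|\ge c|w-w'|.$$

Let $w^\circ$ minimize the first norm over $I$. By the triangle inequality, that norm is at least $\frac12\|M_0(w)-M_0(w^\circ)\|$. It is therefore at least $2c_1(\eta+|w-w^\circ|)$ for some $c_1>0$.

If $K\ge K_1/c_1$, then (A.7) with $W_i\in I$ forces $\xi_i\ge c_1(\eta+|W_i-w^\circ|)$. The factor $W_i$ is independent of $V$ and the $U_l$, and its density is bounded on $I$. By (A.1), these indices contribute at most

$$CN\int_{\mathbb R^k}e^{-cd(\eta^2+|w|^2)}\,dw\le CNd^{-k/2}e^{-cK^2}\le Ce^{-cK^2}.$$

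This is at most $\epsilon$ for large $K$. The total is at most $8\epsilon=\beta$. □

### A.4. Proof of Proposition 5

Take $I$ finite, and let the $O_l$ be singletons. The conclusion of Lemma 7 holds for all shifts with $\eta$ below a positive constant. Indeed, counterexamples may now be taken with $\eta\to0$, so that (A.4) holds with $\pi_a=\delta_0$. Choose the pivot as in Step 1. By Step 2 and the finiteness of $I$, the witnesses are eventually equal to $v$ and $u_\ell$. Step 3 gives $P_{a,v}\mathcal D_ag_z=0$, with $\nu$ of mass one. As in Step 4, this forces $\nu=0$, a contradiction.

Choose $N$ so that $V\in\{W_1,\dots,W_N\}$ with probability at least $1-\epsilon\alpha/4$. As in Section A.3, with probability at least $1-\epsilon$ every score above $K_0/\sqrt d$ raises an alarm. Next choose $I$ containing $V,W_1,\dots,W_N$ with probability at least $1-\epsilon$. Outside an event of probability $3\epsilon$, the separation bound and (A.1) give $R(X+\theta)\ge c\eta-C/\sqrt d$. This exceeds $K_0/\sqrt d$ for large $K$. □

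## Appendix B. Proof of Theorem 2

(i) We use the classical mixture argument (Ingster and Suslina, 2003). Let the $\theta_j$ be independent, equal to $y$ with probability $t/\sqrt d$ and to zero otherwise. Let $C(v)$ bound the divergences in the statement. Given $V=v$, the $\chi^2$ divergence of the law of $X+\theta$ from that of $X$ is at most $e^{t^2C(v)}-1$. The total variation distance between the unconditional laws is therefore at most

$$E\min\{1,(e^{t^2C(V)}-1)^{1/2}\}.$$

This is smaller than $1-\alpha-\beta$ for small $t$. With probability tending to one, at least $t\sqrt d/2$ coordinates are shifted. One such shift is thus missed with probability greater than $\beta$.

(ii) The pairs $(v,w)\in I^2$ with $P_{a,v}*\pi_a=P_{a,w}$ for almost every $a$ form a closed set. By Assumption 1(3), it is the graph of a continuous map $\tau$ on a compact set $S$. For $I$ large, $p=P(V\in S)>0$. By continuity, the null set in (2) can be taken independent of $v\in S$.

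We have $|v-w|\le C|\tau(v)-\tau(w)|$ on $S$. Otherwise, there would be sequences with $((P_{a,v_\ell}-P_{a,w_\ell})*\pi_a)g_z=o(|v_\ell-w_\ell|)$, and the limit would contradict Assumption 1(3) as in Lemma 6. Thus $\tau^{-1}$ is Lipschitz. Since the density of $V$ is bounded above and below on $I$,

$$P(V\in S,\ \tau(V)\in B)\le CP(V\in B)\quad\text{for all Borel sets }B.$$

Draw the pairs $(a_j,\theta_j)$ independently from $\mu(da)\pi_a(dy)$, and condition on the types. Given $V=v\in S$, the vector $X+\theta$ has the in-control law given $\tau(v)$. A chart with false alarm probability $\alpha$ therefore misses with average probability at least $p-C\alpha$.

The empirical law of the $\theta_j$ converges almost surely to $\bar\pi=\int\pi_a\,\mu(da)$. We have $\bar\pi\ne\delta_0$ because $\tau(v)\ne v$. For $\alpha\le p/(4C)$, we can thus select, for each large $d$, a shift missed with probability at least $p/2$, in such a way that the empirical laws converge to $\bar\pi$. This sequence is tight, and $|\theta|_*^2/d\to\int(y^2\wedge1)\,d\bar\pi>0$. □

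## Appendix C. Proof of Theorem 3

Let $J=\{0<F<1\}$. The function $L$ is continuous and non-decreasing, and maps the open interval $J$ onto $\mathbb R$.

*Assumption 1.* Item 1 is immediate. In the Archimedean case, $|G(x|v)|\le1$ for $\operatorname{Re}v>0$, which gives item 2. In the other cases, restrict $s$ to $|\arg s|<\pi/8$. Item 2 follows because $\Phi$ is bounded within any fixed distance of the double sector $|\arg(\pm z)|\le\pi/8$.

For item 3, let $D$ be bounded with $D*\pi=0$. Replacing $\pi$ by $\pi*\phi$, we may suppose that $\pi$ has a density. Choose a non-zero Schwartz function $f\ge0$ whose Fourier transform is supported in a compact symmetric interval on which $\hat\pi\ne0$. Being analytic, $f$ is positive almost everywhere.

By Wiener's lemma (Katznelson, 2004, Chapter VIII), an integrable function with spectrum in that interval is the convolution of the reflection of $\pi$ with an integrable function. Hence $\int Df=0$ and $\int(x-x_0)Df=0$ for every $x_0$. If $D$ changes sign at most once, it must vanish almost everywhere.

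In our families, each function in item 3 vanishes outside $J$, and on $J$ has the sign of an affine function of $L$. This affine function is non-zero for all types in the Archimedean case. In the other cases it is non-zero for a set of types of positive measure, by the condition on the loadings. This proves item 3.

*Reduction.* If a common margin satisfies $L(x-y)=L(x)-c$ with $y\neq0$, then $c\ne0$. Adding $y$ changes $v$ into $e^cv$ in the Archimedean case and into $v+c/\lambda$ in the others. So the exchangeable model is additive.

Conversely, suppose that the model is additive. By Appendix B, there is a set of types of positive measure for which $\pi_a\ne\delta_0$ and (2) holds for all $v\in S$. Fix such a type and let $Y\sim\pi_a$. It suffices to find $y\ne0$ and $c$ such that

$$L(x-y)=L(x)+c,\qquad x\in J.\tag{C.1}$$

Indeed, (C.1) gives $J-y\subset J$. Letting $x$ tend to a finite endpoint of $J$ would then give a contradiction. So $J=\mathbb R$ and the margin is exceptional.

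*Archimedean copulas.* Put $\Lambda=e^{-L}$. For $v\in S$ and all $x$, (2) reads

$$Ee^{-v\Lambda(x-Y)}=e^{-\tau(v)\Lambda(x)}.\tag{C.2}$$

For $x\in J$, the functions $v\mapsto-\Lambda(x)^{-1}\log Ee^{-v\Lambda(x-Y)}$ are analytic on $(0,\infty)$ and agree on $S$. So, for $x\in J$, (C.2) extends to all $v>0$.

Thus $e^{-s\tau}$ is completely monotone for every $s>0$. It follows that $\tau$ is a Bernstein function (Schilling et al., 2012, Chapter 3):

$$\tau(v)=c_0+c_1v+\int_0^\infty(1-e^{-vz})\,\Pi(dz).$$

In other words, $\Lambda(x-Y)$ has the law of a possibly killed subordinator at time $\Lambda(x)$. Let $M(z)=c_0+\Pi((z,\infty))$. If $M\equiv0$, then $\Lambda(x-Y)=c_1\Lambda(x)$ almost surely, with $c_1>0$. Any non-zero $y$ in the support of $Y$ then satisfies (C.1).

Suppose that $M\not\equiv0$, so that $\Lambda(x-Y)$ is unbounded for each $x\in J$. If $\Lambda$ had a smallest zero, (C.2) at that point would give $Y\le0$, and so $\Lambda(x-Y)\le\Lambda(x)$. Hence $\Lambda>0$ everywhere. Taking $x$ large shows that $Y$ is unbounded above.

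Put $\bar\pi(y)=P(Y>y)$ and $Q(z)=\min\{x:\Lambda(x)\le z\}$. At time $s\to0$, the probability that the subordinator exceeds $z$ is $sM(z)+o(s)$ at continuity points of $M$ (Sato, 1999, Corollary 8.9; killing adds $c_0s+o(s)$). At these points, therefore,

$$\bar\pi(x-Q(z))/\Lambda(x)\to M(z),\qquad x\to\infty.\tag{C.3}$$

The numbers $t$ for which $\bar\pi(x-t)/\bar\pi(x)$ has a finite positive limit form a group. Since $Q$ is injective, (C.3) shows that this group is uncountable, and hence dense. The limit is monotone and multiplicative, so it equals $e^{\rho t}$ for some $\rho\ge0$. By monotonicity, the convergence holds for all $t$.

It follows from (C.3) that $M(z)=Ce^{\rho Q(z)}$ at continuity points, and that $\Lambda(x-Y)/\Lambda(x)\to e^{\rho Y}$ almost surely. This ratio also tends to $c_1$ in probability, because $s\tau(v/s)\to c_1v$ as $s\to0$. Since $Y$ is not constant, $\rho=0$ and $c_1=1$.

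Then $M$ is constant, so $\Pi=0$ and $\Lambda(x-Y)\in\{\Lambda(x),\infty\}$ almost surely. For $y>0$ in the support of $Y$, we get $\Lambda(x-y)=\Lambda(x)$ for all large $x$. This is impossible for a positive function tending to zero.

*Normal and Student copulas.* In the Student case, use Fubini's theorem to fix $s$ such that the section of $S$ has positive measure. After multiplying $L$ by a positive constant, (2) gives, for uncountably many $m$,

$$E\Phi\{L(x-Y)-m\}=\Phi\{A(m)L(x)-B(m)\},\qquad A(m)>0.\tag{C.4}$$

For $x\in J$, applying $\Phi^{-1}$ to the left side gives an analytic function of $m\in\mathbb R$. Two values of $L(x)$ determine analytic extensions of $A$ and $B$, and (C.4) then holds for all real $m$ and all $x\in J$.

The left side is non-increasing in $m$, while $t=L(x)$ takes every real value. Hence $A$ is constant and $B$ is non-decreasing. By persistence, $B$ is not constant. Differentiating gives

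$$f_t(m):=E\phi\{L(x-Y)-m\}=B'(m)\phi\{At-B(m)\}.$$

Each $f_t$ extends to a non-zero entire function bounded by $e^{|m|^2/2}$, and

$$f_t'/f_t-f_0'/f_0=AtB'.$$

Thus $B'$ extends meromorphically, with simple poles. Each residue, multiplied by $At$, is an integer for every real $t$, so there are no poles. The zero-free entire function $e^{AB}$ is proportional to $f_1/f_0$, and so has order at most two. By Hadamard's factorization theorem, $B$ is a polynomial of degree at most two. Being monotone, it is affine.

Now (C.4) says that the sum of $L(x-Y)$ and an independent standard normal variable is normal. Dividing characteristic functions, we see that $L(x-Y)$ is normal, possibly degenerate. Its variance does not depend on $x$, and its mean is $\rho L(x)+c'$ with $\rho>0$.

Choose a non-zero quantile $y$ of $Y$, of order in $(0,1)$. Since $L$ is monotone, $L(x-y)$ is the complementary quantile of this normal law. Hence $L(x-y)=\rho L(x)+c$ on $J$. If $\rho\ne1$, choose $x^*$ with $L(x^*)=c/(1-\rho)$. Then $L(x^*-iy)=L(x^*)$ for all integers $i\ge0$, although $L(x)\to\pm\infty$ as $x\to\pm\infty$. Therefore $\rho=1$, which is (C.1). □

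## Appendix D. Proof of Theorem 4

In the three cases, the conditional laws form a full exponential family

$$f(x|v)=b(x)\exp\{\gamma(v)\cdot S(x)-A(v)\},$$

with $S=e^{-L}$, $S=L$ and $S=(L,L^2)$ respectively. The hypothesis makes $S$ and $\log b$ integrable under $P_v$ and $P_v*\delta_y$. We have

$$\frac1d\log h(x)=\frac1d\sum_j\log b(x_j)+\Gamma_d\Big(\frac1d\sum_jS(x_j)\Big),\qquad\Gamma_d(u)=\frac1d\log Ee^{d\{\gamma(V)\cdot u-A(V)\}}.$$

Since $V$ has full support, the convex functions $\Gamma_d$ converge to $\Gamma(u)=\sup_v\{\gamma(v)\cdot u-A(v)\}$. This limit is finite on the interior of the convex hull of $S(J)$. The convergence is therefore locally uniform there, and $\Gamma$ is continuous there.

For $0\le p<1$, put $P_v^p=(1-p)P_v+pP_v*\delta_y$. The point $P_v^pS$ lies in that interior. For the shift in the statement, the conditional law of large numbers gives

$$d^{-1}\log h(X+\theta)\to e_p(V)\ \text{ in probability},\qquad e_p(v)=P_v^p\log b+\Gamma(P_v^pS).$$

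Moreover, $e_p\to e_0$ pointwise as $p\to0$.

The function $e_0(v)=P_v\log f(\cdot|v)$ is real analytic. It equals $P_v\log L'$ plus a constant, with an extra term $-\log s$ in the Student case. Suppose that it were constant. The Gumbel and normal location families are complete, so $L'$ would be constant almost everywhere on $J$. Then $L$ would be affine and $F$ exceptional. Hence $e_0$ is not constant, its level sets are Lebesgue null, and $e_0(V)$ has no atom.

Let $l$ be the largest number with $P(e_0(V)\le l)=\alpha$. The case $p=0$ gives $\limsup d^{-1}\log c_\alpha\le l$. Consequently,

$$\limsup_{d\to\infty}P\big(h(X+\theta)<c_\alpha\big)\le P(e_p(V)\le l).$$

The right side tends to $\alpha$ as $p\to0$. □
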